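# CHOOSING WHICH MISTAKES OF AN RL AGENT TO CORRECT IS NP-HARD TO APPROXIMATE WITHIN $N^{1-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Explainable reinforcement learning (XRL) often summarizes a weak agent by a short list of mistakes, and judges the list by the gain from correcting them. This raises two questions: (1) If a short list works, can a comparably short one be found efficiently? (2) Which property of the task decides the answer? We settle both in the worst case, for explicitly given discounted MDPs with $N$ states and returns normalized to $[0,1]$. For all fixed $\varepsilon,\eta>0$, it is NP-hard to distinguish an agent that reaches return $1$ after correcting $N^{\varepsilon}$ states from one whose return stays at most $\eta$ after correcting any $N^{1-\varepsilon}$ states. The exponent is optimal. The result holds with two actions per state, a uniformly random agent, and effective horizon at most $N^{\varepsilon}$. The same gap holds for banning state-action pairs when the agent retrains on its own mistaken reward. For bounded horizon and fixed additive error, we give a polynomial-time algorithm that matches the best $K$ corrections using $K^{O(1)}$ corrections. With unrestricted action sets, any computable, nondecreasing, unbounded horizon restores the hardness unless FPT = W[1]. As a by-product, the minimum satisfying assignment of a monotone circuit of size $s$ is NP-hard to approximate within $s^{1-\varepsilon}$.

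## 1 INTRODUCTION

An explanation of why a reinforcement learning (RL) agent fails should meet two requirements: (1) It should be short enough to inspect. (2) Acting on it should remove the failure. Many XRL methods pursue both by scoring decisions and reporting the highest few (Amir & Amir, 2018; Guo et al., 2021; Cheng et al., 2023; 2024).

The UTILITY framework (Anonymous) applies this idea to non-optimal agents. It ranks the agent's state-action pairs by the misleading level $\max_{a'}Q^{\pi_A}(s,a')-Q^{\pi_A}(s,a)$, and constrains the top $K$ during retraining. It then measures the fidelity of this explanation by the improvement in return. Its analysis starts from the chosen pairs, and leaves open whether they are nearly as useful as the best $K$ pairs.

This paper asks whether *any* efficient rule can have such a guarantee. We give the rule complete knowledge of the environment and the agent, allow it far more than $K$ items, and ask for only a small part of the possible gain.

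**Contribution statement.** We make three contributions.

First, we determine the approximability of the shortest useful explanation. Suppose that $N^{\varepsilon}$ corrected states make the agent optimal. Unless P = NP, no polynomial-time algorithm can always find $N^{1-\varepsilon}$ states that lift the return above a fixed $\eta>0$ (Theorem 1 and Corollary 1). Reporting every state is therefore essentially the best general guarantee, although an optimal policy can be computed in polynomial time. The same gap holds for bans when the agent keeps its mistaken reward (Theorem 2).

Second, we show that the horizon separates the approximable case from the inapproximable one. For bounded horizon and fixed additive error, an efficient algorithm returns a list whose size is independent of $N$ (Theorem 3). If the horizon may grow, however slowly, no ratio $N^{1-a}$ with $a>0$ is achievable unless FPT = W[1] (Corollary 3).

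Third, our reduction gives the optimal inapproximability exponent for minimum monotone satisfying assignment on circuits (Corollary 2). The reduction does not use the PCP theorem. Its main component is a game in which a verifier with logarithmic memory forces a player either to know a clique or to visit many different states.

**Illustrative example.** Each episode draws a random job, and the agent selects a route for it. The route ends at a door drawn from a route-specific set, and the agent gives up at every door. All doors can have the same misleading level, so ranking them says nothing. A few corrections suffice only if routes for different jobs can be chosen to share their doors. In our construction, doors are hash values of pieces of a hidden clique. A policy that knows the clique keeps returning to the same few doors. If no clique exists, a policy that survives must open more than $N^{1-\varepsilon}$ doors.

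## 2 RELATED WORKS

**Critical states and policy repair.** Besides the scoring methods above, recent work studies causes of policy failure (arXiv:2612.16628) and criticality under an intervention budget (arXiv:2612.28610). A budget on interventions *per trajectory* can be handled by adding a counter to the state (Tsirtsis et al., 2021; Lally et al., 2026). Our budget is on the length of one list that serves all trajectories. In verification, the related smallest counterexamples and witnessing subsystems are NP-hard to compute (Chadha & Viswanathan, 2010; Funke et al., 2020). We know of no earlier polynomial-factor NP-hardness for these problems or for ours.

**Minimum monotone satisfying assignment.** This is the closest combinatorial problem. The strongest NP-hardness factors we know for AND/OR circuits are subpolynomial. They are $2^{\log^{1-o(1)}s}$ (Alekhnovich et al., 2001; Dinur & Safra, 2004), and $s^{1/(\log\log s)^{O(1)}}$ from low-error PCPs (Dinur et al., 2015; see Hirahara, 2022). Polynomial factors are known under a planted dense subgraph conjecture (Charikar et al., 2016). They are also known when the monotone function may be described using negation or nondeterminism (Umans, 1999; Ta-Shma et al., 2007). Marx (2013) rules out parameterized approximation, and Chlamtáč et al. (2023) give sublinear ratios at bounded depth.

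**Sources of the techniques.** Encoding a witness by a sparse set of hash values follows Umans (1999). Marx (2013) uses hash families to isolate a solution inside a monotone circuit. Lemma 2 is the folded Reed–Solomon argument of Guruswami & Rudra (2008), in the spirit of Guruswami et al. (2009). Viewing an MDP as a small-memory public-coin proof goes back to Papadimitriou (1985) and Condon (1989), and self-composition is a standard way to amplify gaps. The new step is the recursive game of Algorithm 1, which recovers the encoded witness without ever testing that a value is *absent* from the sparse set. The tree count in Theorem 3 resembles sparse sampling (Kearns et al., 2002).

## 3 SHORT EXPLANATIONS OF WHY AN RL AGENT IS NON-OPTIMAL

We consider a finite MDP $(\mathcal S,\mathcal A,\gamma,P_0,P,r)$ with $N=|\mathcal S|$, state-dependent action sets, and rewards in $[0,1]$. The effective horizon is $H=1/(1-\gamma)$. The normalized return is

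$$J(\pi)=(1-\gamma)\,E^{\pi}\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\Big]\in[0,1].$$

The agent follows a stationary policy $\pi_A$.

**The white-box assumption.** The MDP and $\pi_A$ are given as tables of rational numbers. Our lower bounds therefore also apply to methods that see only samples.

We study two ways of acting on an explanation.

**Definition 1 (repair).** *For $\mathcal C\subseteq\mathcal S$, let $J_{\mathcal C}$ be the largest return among policies that draw their action from $\pi_A$ at every state outside $\mathcal C$. Let $\mathrm{OPT}_K=\max_{|\mathcal C|\le K}J_{\mathcal C}$.*

The policies may be randomized and history dependent. Replacing the actions outside $\mathcal C$ by their $\pi_A$-average gives an ordinary MDP. Hence $J_{\mathcal C}$ is computable in polynomial time, and it is attained by a stationary policy that is deterministic on $\mathcal C$.

**Definition 2 (ban).** *Let the agent optimize a reward $\hat r$ plus $\beta\in[0,1]$ times causal entropy. A ban set $\mathcal B$ is a set of state-action pairs that leaves an action at every state. A response to $\mathcal B$ is a stationary policy that is optimal for the agent's objective, from every state, in the MDP with $\mathcal B$ removed.*

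This models a constraint with zero budget on an agent whose misunderstanding $\hat r$ remains. Responses are evaluated with the ground truth reward $r$.

## 4 HARDNESS OF FINDING A SHORT EXPLANATION

Subsection 4.1 fixes the source problem and the parameters. Subsection 4.2 constructs and analyzes the MDP. All proofs are in Appendix B.

### 4.1 PROBLEM FORMULATION

We reduce from Clique, which is NP-complete and is W[1]-complete in the parameter $k$ (Downey & Fellows, 1995). The input is a loopless graph $\Gamma$ on $[n]=\{1,\dots,n\}$ and an integer $k\ge2$. By adding isolated and universal vertices, we may assume that $k\le n$, that $k$ is a power of two, and that $\Gamma$ has an edge. This at most doubles $k$.

Fix an integer $m\ge2$, which will depend only on $\varepsilon$ and $\eta$. Choose primes $q$ and $p$ with

$$(4mn)^m\le q\le 2(4mn)^m,\qquad 8kq^{2m}\le p\le16kq^{2m},$$

and a generator $g$ of $\mathbb F_q^*$. All three can be found by exhaustive search in polynomial time. Set

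$$b=\Big\lfloor\frac{q}{2mk}\Big\rfloor,\qquad \ell=b^m,\qquad \delta=k^{-8}.$$

Since $4mk\le q^{1/m}$, we have $b\ge q/(4mk)\ge q^{1-1/m}$, and so $\ell\ge q^{m-1}$.

### 4.2 THEORETICAL FRAMEWORK

The framework has three parts. (i) We encode candidate cliques by two hashes. (ii) We build a game that checks these hashes, and stack copies of it into an MDP. (iii) We analyze one game, and then the whole stack.

#### 4.2.1 PROBLEM TRANSFORMATION

Halving $[k]$ repeatedly gives a binary tree of intervals. We write $I_0,I_1$ for the halves of an interval $I$. For $y\in[n]^I$, let $f_y(X)=\sum_{i\in I}y_iX^{i-1}$. We use three kinds of *queries*:

- The *tag* $T_\sigma(y)=\big(f_y(\sigma),f_y(g\sigma),\dots,f_y(g^{m-1}\sigma)\big)\in\mathbb F_q^m$, for $\sigma\in\mathbb F_q$.
- The *fingerprint* $F_w(y)=f_y(w)\in\mathbb F_p$, for $w\in\mathbb F_p$.
- The *coordinate* $e_i(y)\in\mathbb F_p$, equal to $y_i$ if $i\in I$ and to $0$ otherwise.

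Every query $\lambda$ is additive: $\lambda(y)=\lambda(y|_{I_0})+\lambda(y|_{I_1})$.

The two hashes have different roles. Tags have few seeds, so one clique produces few tags. Fingerprints have many seeds, so they identify a vector within any list of at most $q^m$ candidates.

#### 4.2.2 THE PROPOSED CONSTRUCTION

**The inner game.** A *claim* is a tuple $(I,w,u,\lambda,v)$. A vector $y\in[n]^I$ *fits* it if $F_w(y)=u$ and $\lambda(y)=v$. Algorithm 1 is a game between a prover and chance, and all chance moves are uniform. It ends in acceptance, in rejection, or at one of $q^m$ *exits* indexed by $\mathbb F_q^m$.

---

**Algorithm 1** The verification game

**Opening.** Chance draws $w\in\mathbb F_p$, and the prover names $u\in\mathbb F_p$. Chance draws $i<j$ in $[k]$, and the prover names adjacent vertices $a,a'$. Chance then moves to one of the claims $([k],w,u,e_i,a)$ and $([k],w,u,e_j,a')$.

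**At a claim with $|I|=1$.** Accept if some $y\in[n]^I$ fits it, and reject otherwise.

**At a claim $(I,w,u,\lambda,v)$ with $|I|>1$.**

1. Chance draws $w'\in\mathbb F_p$. For $t\in\{0,1\}$, the prover names $u'_t,u_t\in\mathbb F_p$ and $v_t$ in the codomain of $\lambda$, subject to $u_0+u_1=u$ and $v_0+v_1=v$.
2. Chance draws $\sigma\in\mathbb F_q$. The prover names $\tau_0,\tau_1\in\mathbb F_q^m$.
3. Chance picks one of seven continuations. One is the exit $\tau_0+\tau_1$. The other six are the claims
$$(I_t,w',u'_t,F_w,u_t),\quad (I_t,w',u'_t,\lambda,v_t),\quad (I_t,w',u'_t,T_\sigma,\tau_t),\qquad t\in\{0,1\}.$$

---

A node of the game records only the current claim and the moves made since that claim was reached. During the opening, it records the moves so far. The game is thus a directed acyclic graph. In the *binary version*, each prover node is replaced by a balanced tree of two-way choices.

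**The outer tree.** A *lock* is a state with two actions, *quit* and *continue*. A subtree of height $0$ is a lock. A subtree of height $j\ge1$ is a copy of the game in which each exit is identified with the root of its own subtree of height $j-1$.

**The MDP.** The MDP consists of one subtree of height $m$, an initial lock $s_0$, and an absorbing state $\bot$ with one action.

- Chance nodes have one action, and prover nodes have one action per successor.
- Quitting and rejection lead to $\bot$. Acceptance leads to $s_0$.
- Continuing leads from $s_0$ to the root of the tree, and from every other lock to $s_0$.
- The reward is $0$ at $\bot$ and for quitting, and is $1$ otherwise.

A *pass* runs from $s_0$ until the next arrival at $s_0$ or $\bot$. By Lemma 1 below, it takes at most $D=2+5m(1+\log_2k)$ steps. In the binary version, we multiply $D$ by $\lceil4\log_2p\rceil$. We set

$$H=\lceil2D\delta^{-m}/\eta\rceil .$$

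The agent $\pi_A$ is any stationary policy that quits with probability at least $1/2$ at every lock.

#### 4.2.3 THEORETICAL ANALYSIS

The main difficulty is that a state cannot store a whole clique, so the prover can give answers that belong to no single vector. We show that doing so safely requires many exits.

**Lemma 1 (size and completeness of the game).** *Both versions of the game have at most $G=q^{c_0m}$ nodes and edges, for an absolute constant $c_0$. A play of Algorithm 1 has at most $5(1+\log_2k)$ moves, and each prover node has at most $p^4$ successors. If $\Gamma$ has a $k$-clique, some stationary strategy is never rejected and reaches fewer than $kq$ exits.*

**Lemma 2 (few tags cover few vectors).** *Let $O\subseteq\mathbb F_q^m$ with $|O|<\ell$. For every interval $I$, at most $q^m$ vectors $y\in[n]^I$ have $T_\sigma(y)\in O$ for at least half of all $\sigma$.*

**Lemma 3 (soundness of the game).** *Suppose that $\Gamma$ has no $k$-clique, and let $|O|<\ell$. Under every strategy, the game ends in rejection or at an exit outside $O$ with probability at least $\delta$.*

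Lemma 3 places no restriction on the prover's memory or on the internal nodes it uses. This is what lets the outer tree multiply the gap while paying for the large size $G$ only once.

**Lemma 4 (soundness of the tree).** *Suppose that $\Gamma$ has no $k$-clique, and let $R$ be a set of fewer than $\ell^m$ states. Consider a policy that, given any history, quits with probability at least $1/2$ at every lock outside $R$. Then each pass ends at $\bot$ with conditional probability at least $\delta^m/2$.*

We can now state the main result.

**Theorem 1 (hardness of repair).** *Fix $\varepsilon,\eta\in(0,1)$. There are a constant $c$ and a deterministic polynomial-time reduction from $(\Gamma,k)$ to an $N$-state MDP and an agent with $J(\pi_A)\le\eta$, such that:*

*(i) If $\Gamma$ has a $k$-clique, then $J_{\mathcal C}=1$ for some $\mathcal C$ with $|\mathcal C|\le N^{\varepsilon}$.*

*(ii) Otherwise, $J_{\mathcal C}\le\eta$ for every $\mathcal C$ with $|\mathcal C|\le N^{1-\varepsilon}$.*

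*The rewards lie in $\{0,1\}$, and $H\le N^{\varepsilon}$. One can also require either of the following:*

*(a) The agent is deterministic, each state has at most $N^{\varepsilon}$ actions, and $H\le k^c$.*

*(b) The agent is uniformly random, each state has at most two actions, and $H\le k^c\log_2 N$.*

**Theorem 2 (hardness of banning).** *For the MDPs of Theorem 1, the reduction also produces a reward $\hat r$ with the following properties for every $\beta\in[0,1]$. If $\Gamma$ has a $k$-clique, there is a ban set of size at most $N^{\varepsilon}$ to which every response has return $1$. Otherwise, every response to every ban set of size at most $N^{1-\varepsilon}$ has return at most $\eta$.*

**Corollary 1.** *Fix $\varepsilon,\eta\in(0,1)$ and assume P $\ne$ NP. No polynomial-time algorithm always finds a set $\mathcal C$ with $|\mathcal C|\le N^{1-\varepsilon}$ and $J_{\mathcal C}>\eta$, even when some set of at most $N^{\varepsilon}$ states achieves return $1$. In particular, the smallest repair reaching a given return cannot be approximated within $N^{1-\varepsilon}$ in polynomial time.*

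Returning all states approximates the smallest nonempty repair within a factor $N$, so the exponent cannot be improved.

**Remark on misleading pairs.** In case (a), we may add a quit action at every prover node and let the agent always quit. Quitting only adds failures, so (ii) is unaffected. At each repaired state in (i), the agent's action then has $Q^{\pi_A}$-value $0$, while another action has value at least $1$. The short explanation thus consists entirely of misleading pairs, and the difficulty lies in choosing among them.

**Corollary 2 (monotone circuits).** *For every fixed $\varepsilon>0$, consider AND/OR circuits with $s$ wires, unbounded fan-in and depth $O(\log s)$. It is NP-hard to distinguish those satisfied by setting at most $s^{\varepsilon}$ variables to $1$ from those that require more than $s^{1-\varepsilon}$.*

## 5 FINDING A SHORT EXPLANATION WHEN THE HORIZON IS BOUNDED

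This section shows that the growth of the horizon in Theorem 1 is necessary. After one intervention, the agent's own policy visits only a few states with substantial probability. It suffices to look for the next intervention among those states.

**Theorem 3.** *Let $K\ge1$ and $\eta\in(0,1)$, and let $L=\lceil H\ln(2/\eta)\rceil$. In time polynomial in the input size and $L$, one can find $\mathcal C$ with*

$$J_{\mathcal C}\ge\mathrm{OPT}_K-\eta,\qquad|\mathcal C|\le2\,(2KL^3/\eta)^L .$$

**Corollary 3 (horizon dichotomy).** *Fix $\eta\in(0,1/2)$ and a computable nondecreasing function $h\ge1$. Consider MDPs with $H\le h(N)$ and unrestricted action sets. The task is to find, given $K$, a set with $J_{\mathcal C}\ge\mathrm{OPT}_K-\eta$ and $|\mathcal C|=O(KN^{1-a})$.*

*(i) If $h$ is bounded, the task is solvable in polynomial time for some $a>0$.*

*(ii) If $h$ is unbounded, it is not solvable in polynomial time for any $a>0$, unless FPT = W[1].*

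## 6 CONCLUSION

An agent can have a very short and fully effective explanation while no efficient method can be guaranteed to find even a nearly exhaustive one that helps. Approximation guarantees for top-$K$ explanations must therefore use additional structure, and a bounded horizon is one structure that suffices for repairs. Our lower bounds are worst-case statements about stochastic environments, and they do not contradict good performance on benchmarks. Theorem 3 covers repairs but not bans, and we do not determine the best dependence of its exponent on $H$.

## REFERENCES

*Actions have consequences: Policy causality in MDPs.* arXiv:2612.16628, 2026.

M. Alekhnovich, S. Buss, S. Moran, and T. Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. *Journal of Symbolic Logic*, 2001.

D. Amir and O. Amir. Highlights: Summarizing agent behavior to people. *AAMAS*, 2018.

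Anonymous. Utilizing explainable reinforcement learning to improve reinforcement learning: A theoretical and systematic framework. Manuscript.

*Budget-aware state criticality via optimal interventions under decaying agency.* arXiv:2612.28610, 2026.

R. Chadha and M. Viswanathan. A counterexample-guided abstraction-refinement framework for Markov decision processes. *ACM Transactions on Computational Logic*, 2010.

M. Charikar, Y. Naamad, and A. Wirth. On approximating target set selection. *APPROX*, 2016.

Z. Cheng et al. StateMask: Explaining deep reinforcement learning through state mask. *NeurIPS*, 2023.

Z. Cheng et al. RICE: Breaking through the training bottlenecks of reinforcement learning with explanation. *ICML*, 2024.

E. Chlamtáč, Y. Makarychev, and A. Vakilian. Approximating red-blue set cover and minimum monotone satisfying assignment. *APPROX*, 2023.

A. Condon. *Computational Models of Games*. MIT Press, 1989.

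I. Dinur, P. Harsha, and G. Kindler. Polynomially low error PCPs with polyloglog n queries via modular composition. *STOC*, 2015.

I. Dinur and S. Safra. On the hardness of approximating label-cover. *Information Processing Letters*, 2004.

R. Downey and M. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 1995.

F. Funke, S. Jantsch, and C. Baier. Farkas certificates and minimal witnesses for probabilistic reachability constraints. *TACAS*, 2020.

W. Guo, X. Wu, U. Khan, and X. Xing. EDGE: Explaining deep reinforcement learning policies. *NeurIPS*, 2021.

V. Guruswami and A. Rudra. Explicit codes achieving list decoding capacity: Error-correction with optimal redundancy. *IEEE Transactions on Information Theory*, 2008.

V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 2009.

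T. Haarnoja, H. Tang, P. Abbeel, and S. Levine. Reinforcement learning with deep energy-based policies. *ICML*, 2017.

S. Hirahara. NP-hardness of learning programs and partial MCSP. *FOCS*, 2022.

M. Kearns, Y. Mansour, and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

J. Lally, M. Kazemi, and N. Paoletti. Robust counterfactuals for Markov decision processes under statistical and causal uncertainties. arXiv:2610.20210, 2026.

D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences*, 2013.

C. Papadimitriou. Games against nature. *Journal of Computer and System Sciences*, 1985.

A. Ta-Shma, C. Umans, and D. Zuckerman. Lossless condensers, unbalanced expanders, and extractors. *Combinatorica*, 2007.

S. Tsirtsis, A. De, and M. Gomez-Rodriguez. Counterfactual explanations in sequential decision making under uncertainty. *NeurIPS*, 2021.

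C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*, 1999.

## A APPENDIX

Section B proves the four lemmas, then the three theorems, and then the corollaries. Strategies and policies may be randomized and history dependent unless stated otherwise. The arguments apply to both versions of the game, because a sequence of two-way prover choices is simply a strategy for the original choice.

## B PROOF

### B.1 PROOF OF LEMMA 1

A node is specified by its stage and at most thirteen items:

$$I,\ w,\ u,\ \lambda,\ v,\ w',\ u'_0,\ u'_1,\ u_0,\ v_0,\ \sigma,\ \tau_0,\ \tau_1.$$

Opening nodes need fewer. Each item ranges over at most $3p$ values. The largest choice is in step 1, which has at most $p^4$ options. The graph therefore has $p^{O(1)}$ nodes and edges, and the binary version changes this by a constant factor. Since $p\le q^{2m+1}$, the size bound follows. The opening and each of the $\log_2k$ halvings take five moves.

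Let $x\in[n]^k$ list a clique. The honest prover answers every query with its value on the relevant restriction of $x$. By additivity, its answers satisfy the sum conditions in step 1, and $x|_I$ fits every claim reached on $I$. Hence it is never rejected. Its answers depend only on the current node, and we assign arbitrary answers at nodes that it never reaches.

Every exit it reaches is $T_\sigma(x|_I)$, for one of $q$ seeds and one of $k-1$ non-singleton intervals. $\square$

### B.2 PROOF OF LEMMA 2

Polynomials in $m$ variables with all individual degrees below $b$ form a space of dimension $b^m>|O|$ over $\mathbb F_q$. Some nonzero polynomial $\Psi$ in this space therefore vanishes on $O$.

Suppose that $T_\sigma(y)\in O$ for at least $q/2$ values of $\sigma$. The polynomial

$$\Psi\big(f_y(X),f_y(gX),\dots,f_y(g^{m-1}X)\big)\tag{1}$$

has at least $q/2$ roots and has degree at most $m(b-1)(k-1)<q/2$. It is therefore the zero polynomial.

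Choose $\alpha$ in the algebraic closure of $\mathbb F_q$ with $\alpha^{q-1}=g$. Then $\alpha^{q^i}=g^i\alpha$, so $\alpha$ has $q-1$ conjugates and has degree $q-1$ over $\mathbb F_q$. Since $\deg f_y<q-1$ and $n<q$, the map $y\mapsto f_y(\alpha)$ is injective on $[n]^I$. Moreover, $f_y(\alpha)^{q^i}=f_y(g^i\alpha)$.

Evaluating (1) at $\alpha$ shows that $f_y(\alpha)$ is a root of

$$\Psi\big(Y,Y^q,\dots,Y^{q^{m-1}}\big).$$

Because $b\le q$, distinct monomials of $\Psi$ become distinct powers of $Y$. This univariate polynomial is therefore nonzero and has degree below $q^m$, which bounds the number of such $y$. $\square$

### B.3 PROOF OF LEMMA 3

**The lists.** Define $\mathcal Y_I\subseteq[n]^I$ from the leaves upward. For $|I|=1$, let $\mathcal Y_I=[n]^I$. Otherwise, let

$$\mathcal Y_I=\big\{y\in\mathcal Y_{I_0}\times\mathcal Y_{I_1}:\ T_\sigma(y)\in O\text{ for at least half of all }\sigma\big\}.$$

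These lists depend only on $O$. By Lemma 2 and $n\le q$, each has at most $q^m$ elements.

Two distinct vectors on the same interval have equal fingerprints for at most $k-1$ seeds. Hence, for every $I$,

$$\Pr_w\big[F_w\text{ is not injective on }\mathcal Y_I\big]\le\frac{q^{2m}}{2}\cdot\frac kp\le\frac1{16}.\tag{2}$$

Call a claim on $I$ *true* if some vector in $\mathcal Y_I$ fits it, and *false* otherwise. Call rejection and the exits outside $O$ *failures*. A false claim on a singleton is rejected.

**One halving.** Suppose that play is at a false claim $(I,w,u,\lambda,v)$ with $|I|>1$. We show that, given any history, step 3 produces a false claim or a failure with probability at least $1/16$.

By (2), with probability at least $7/8$ the fresh fingerprint $F_{w'}$ is injective on both $\mathcal Y_{I_0}$ and $\mathcal Y_{I_1}$. Condition on such a $w'$ and on the prover's answers in step 1. These answers determine the four claims

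$$(I_t,w',u'_t,F_w,u_t),\qquad(I_t,w',u'_t,\lambda,v_t),\qquad t\in\{0,1\}.$$

If one of them is false, step 3 selects it with probability at least $1/7$.

Suppose instead that all four are true. By injectivity, there is a unique $y^t\in\mathcal Y_{I_t}$ with $F_{w'}(y^t)=u'_t$, and this vector must fit both claims on $I_t$. By additivity, $y=(y^0,y^1)$ fits the original claim. That claim is false, so $y\notin\mathcal Y_I$. Both halves of $y$ are in their lists, so $T_\sigma(y)\notin O$ for more than half of all $\sigma$.

The vector $y$ is determined before $\sigma$ is drawn. Fix a $\sigma$ with $T_\sigma(y)\notin O$. If both tag claims are true, uniqueness gives $\tau_t=T_\sigma(y^t)$, and the exit $\tau_0+\tau_1=T_\sigma(y)$ lies outside $O$. Thus at least one of the seven continuations is a false claim or a failure.

In either case, the overall probability is at least $\frac78\cdot\frac12\cdot\frac17=\frac1{16}$. By induction, a false claim on $[k]$ leads to failure with probability at least $16^{-\log_2k}=k^{-4}$.

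**The opening.** With probability at least $15/16$, the fingerprint $F_w$ is injective on $\mathcal Y_{[k]}$. Condition on such a $w$ and on the answer $u$.

If no vector in the list has fingerprint $u$, both opening claims are false. Otherwise, exactly one vector $y$ does. Since $\Gamma$ has no $k$-clique and no loops, there are $i<j$ such that $y_i$ and $y_j$ are not adjacent. Chance selects this pair with probability at least $k^{-2}$. The prover's adjacent pair then differs from $(y_i,y_j)$, so one of the two claims is false.

The total probability of failure is at least

$$\tfrac{15}{16}\cdot k^{-2}\cdot\tfrac12\cdot k^{-4}\ge k^{-8}=\delta.\qquad\square$$

### B.4 PROOF OF LEMMA 4

We prove the following statement by induction on $j$. Suppose that a subtree of height $j$ contains fewer than $\ell^j$ locks of $R$. Then, from its root and given any history, the process reaches $\bot$ before $s_0$ with probability at least $\delta^j/2$.

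For $j=0$, the subtree is a lock outside $R$, and the policy quits with probability at least $1/2$.

For $j\ge1$, let $O$ be the set of exits of the top copy whose subtrees contain at least $\ell^{j-1}$ locks of $R$. These subtrees are disjoint, so $|O|<\ell$. By Lemma 3, with probability at least $\delta$ the process is rejected or takes an exit outside $O$. Rejection leads to $\bot$, and the induction hypothesis applies after an exit outside $O$. This proves the statement.

Taking $j=m$ proves the lemma, because a pass either quits at $s_0$ or enters the full tree. $\square$

### B.5 PROOF OF THEOREM 1 AND THEOREM 2

**Size.** The tree has $q^{m^2}$ locks and at most $2q^{m(m-1)}$ copies of the game. For an absolute constant $c_1\ge c_0$, we therefore have

$$q^{m^2}\le N\le q^{m^2+c_1m}.\tag{3}$$

The same upper bound holds for the number of transitions. For fixed $m$, the construction takes polynomial time.

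**When a clique exists.** Use the honest strategy in every copy, and continue at every lock. This policy never reaches $\bot$ and has return $1$.

By Lemma 1, it reaches at most $2(kq)^{m-1}$ copies and at most $(kq)^m+1$ locks. Since $kq\le q^2$, these contain at most $q^{c_1m}$ state-action pairs, after enlarging $c_1$ if necessary. Let $\mathcal C$ consist of those locks and the prover nodes of those copies. All other reached states have one action. Hence $J_{\mathcal C}=1$, and by (3),

$$|\mathcal C|\le q^{c_1m}\le N^{c_1/m}.$$

**When no clique exists.** Let $|\mathcal C|<\ell^m$. Every policy allowed by Definition 1 satisfies Lemma 4 with $R=\mathcal C$. The expected number of passes is at most $2\delta^{-m}$, and each pass earns at most $D$. Therefore

$$J_{\mathcal C}\le2D\delta^{-m}/H\le\eta.\tag{4}$$

By (3),

$$\ell^m\ge q^{m^2-m}\ge N^{1-(c_1+1)/(m+c_1)}.$$

Any $m>(c_1+1)/\varepsilon$ now gives (i) and (ii).

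**The remaining properties.** The unrepaired agent quits at $s_0$ with probability at least $1/2$ on each pass, so $J(\pi_A)\le2D/H\le\eta$ in both cases. Each state has at most $G\le N^{\varepsilon}$ actions.

For (a), take a deterministic agent that quits at every lock. For (b), take the binary version and the uniform agent. The bounds $H\le k^c$ and $H\le k^c\log_2N$ follow from the definitions of $D$ and $\delta$, using $\log p=O(\log N)$.

Finally, $\delta^{-m}=k^{8m}\le q^8$. For $m$ large in terms of $\varepsilon$ and $\eta$, we have $D\le q^2$ and thus $H\le q^{11}\le N^{\varepsilon}$. This proves Theorem 1.

**Bans.** Let $A$ be the largest number of actions at a state. Define $\hat r=-HA$ for continuing at a lock, and $\hat r=0$ everywhere else.

Suppose that a clique exists. At each state of the set $\mathcal C$ above, ban every action except the honest one. This bans at most $q^{c_1m}\le N^{\varepsilon}$ pairs, and every remaining policy has return $1$.

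Suppose that no clique exists, and let $|\mathcal B|\le N^{1-\varepsilon}$. Let $R$ be the set of states with a banned action, so that $|R|<\ell^m$. At a lock outside $R$, quitting has value $0$ under the agent's objective. Continuing has value at most $-HA+H\ln A<0$.

For $\beta=0$, a response is greedy with respect to its optimal action values. For $\beta>0$, it is proportional to $\exp(Q/\beta)$, where $Q$ is the optimal soft action value (Haarnoja et al., 2017). In both cases it quits with probability at least $1/2$ at every lock outside $R$. Lemma 4 and the calculation in (4) prove Theorem 2. $\square$

### B.6 PROOF OF THEOREM 3

We keep only times $0,\dots,L-1$. This loses at most $\gamma^L\le\eta/2$ of the normalized return.

**The algorithm.** An *anchor* $z$ is either the symbol $*$ or a state-action pair. Start from $P_0$ if $z=*$, and from $P(\cdot\mid z)$ otherwise, and follow $\pi_A$. Let $\nu_z(s)$ be the expected number of visits to $s$ among the first $L$ states. Define

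$$\mathcal H(z)=\{s:\nu_z(s)\ge\eta/(2KL)\}.$$

Since $\sum_s\nu_z(s)=L$, we have $|\mathcal H(z)|\le2KL^2/\eta$.

Consider the finite-horizon control problem on triples $(t,s,z)$, with initial anchor $*$. The controller may always follow $\pi_A$ and keep the anchor. If $s\in\mathcal H(z)$, it may instead *intervene* with any action $a$, which resets the anchor to $(s,a)$.

Backward induction finds an optimal deterministic Markov controller in polynomial time. Output the set $\mathcal C$ of states where this controller intervenes with positive probability, which is computed by graph search. The controller follows $\pi_A$ outside $\mathcal C$, so $J_{\mathcal C}$ is at least its truncated return.

**Size of the output.** Given the previous intervention, or the start, the next intervention is determined by its time and its state in $\mathcal H(z)$. There are at most $2KL^3/\eta$ possibilities. A trajectory has at most $L$ interventions, so

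$$|\mathcal C|\le\sum_{i=1}^L(2KL^3/\eta)^i\le2(2KL^3/\eta)^L.$$

**Return of the output.** Let $\mathcal C^*$ attain $\mathrm{OPT}_K$ through a stationary policy $\pi^*$ that is deterministic on $\mathcal C^*$. Consider the controller that intervenes according to $\pi^*$ at each visit to $\mathcal C^*$. If such an intervention is ever unavailable, it follows $\pi_A$ from then on. Until that event, its trajectory can be coupled with that of $\pi^*$.

After an anchor $z$ is set, the process follows $\pi_A$ until it next visits $\mathcal C^*$. The conditional probability that this visit occurs before time $L$ and lies outside $\mathcal H(z)$ is at most

$$\sum_{s\in\mathcal C^*\setminus\mathcal H(z)}\nu_z(s)\le\frac{\eta}{2L}.$$

At most $L$ anchors are set before time $L-1$, including the initial one. The coupling therefore fails with probability at most $\eta/2$. Together with the truncation loss, this controller has return at least $\mathrm{OPT}_K-\eta$. The optimal controller does at least as well. $\square$

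### B.7 PROOF OF THE COROLLARIES

**Corollary 1.** Run the supposed algorithm, with its polynomial time limit, on the instance of Theorem 1. Then compute $J_{\mathcal C}$ for its output. We obtain a set with $|\mathcal C|\le N^{1-\varepsilon}$ and $J_{\mathcal C}>\eta$ exactly when $\Gamma$ has a $k$-clique. For the last assertion, apply this argument with $\varepsilon/2$ in place of $\varepsilon$ and with target return $1$. $\square$

**Corollary 2.** Take the tree of height $m$. Turn prover nodes into OR gates, chance nodes into AND gates, locks into variables, acceptance into $1$, and rejection into $0$. By backward induction, the output is $1$ exactly when some strategy surely ends in acceptance or at a lock whose variable is $1$.

If a clique exists, the honest strategy gives a nonempty satisfying set of at most $(kq)^m$ variables. Otherwise, let $R$ be a set of fewer than $\ell^m$ variables, and let the policy continue exactly at the locks in $R$. The induction in Subsection B.4 shows that every strategy reaches $\bot$ with positive probability, so the output on $R$ is $0$.

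To remove constants, replace $1$ by the OR of all variables and $0$ by their AND. Both conclusions are preserved, and the circuit becomes satisfiable. Its depth is $O(m\log k)$, and its number of wires lies between $q^{m^2}$ and $q^{m^2+O(m)}$. Taking $m$ large gives the claimed gap. $\square$

**Corollary 3.** If $h$ is bounded, then $L\le L_0$ for a constant $L_0$. Theorem 3 gives $|\mathcal C|=O(K^{L_0})$, and trivially $|\mathcal C|\le N$. Hence

$$|\mathcal C|=|\mathcal C|^{1/L_0}\,|\mathcal C|^{1-1/L_0}=O(KN^{1-1/L_0}).$$

Now suppose that $h$ is unbounded and that the task is solvable in polynomial time for some $a>0$. Fix $\varepsilon<\min\{a,1\}/2$, and let $c$ be the constant in Theorem 1(a). Given $(\Gamma,k)$, add isolated vertices until $h(n)\ge k^c$. The number of added vertices is bounded by a computable function of $k$. Since $N\ge n$, the resulting MDP has $H\le h(N)$.

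Run the algorithm with $K=\lfloor N^{\varepsilon}\rfloor$. For all sufficiently large $N$, its output has at most $N^{1-\varepsilon}$ states. Its return is at least $1-\eta>\eta$ if a $k$-clique exists, and at most $\eta$ otherwise. This decides Clique in time $f(k)\,n^{O(1)}$ for a computable $f$, so FPT = W[1]. $\square$
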